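# Any Student, One Mark: The Capacity of Distillation Watermarking via Peeling and Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

A thief who distills a watermarked model chooses what the copy looks like. It may match logits, keep only labels, or rotate an embedding. Known guarantees fix one notion of imitation in advance. We prove that a single mark, written without knowing that notion, survives all of them, and we determine exactly how much it carries. Suppose the mark moves $n$ parameters by at most $\sigma$, the thief's own knowledge leaves Gaussian uncertainty $\tau$ about the teacher, and the student confines the teacher to a set of any shape with volume radius $\varepsilon$. The capacity is positive if and only if $\varepsilon<\tau$, and for weak marks it is asymptotic to $\frac{n\sigma^2}{2}(1/\varepsilon-1/\tau)^2$ nats. No attack does better than averaging the stolen model with the thief's own. The verifier holds the unmarked teacher, which is necessary: with the key alone, the capacity is zero unless the mark exceeds the imitation error. For low-entropy families of alignments, including rotations of a narrow embedding, a polynomial-time verifier approaches the weak-mark capacity.

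## 1 Introduction

Knowledge distillation trains a *student* to imitate a served *teacher*. A watermark is useful only if the student inherits it, yet the thief controls the student's architecture, objective and output format. The owner must therefore commit to a mark before learning what it will have to survive.

TwinMark (Karim et al., 2026) responds by marking two outputs, or *surfaces*, and its evaluation identifies what remains open. A rotation of the embedding defeats its verifier, and undoing the rotation by alignment makes clean models test positive. Its logit certificates cover no bit. Its long signatures do not establish a capacity at fixed distortion. Theory does not fill these gaps. Capacity theorems for information hiding fix a distortion measure (Cohen and Lapidoth, 2002; Moulin and O'Sullivan, 2003), and the unremovability theorem of Christ et al. (2024) concerns Euclidean error in marked weights (Appendix A). We ask whether *every* form of stolen knowledge forces the student to carry the mark, and how many bits it must carry.

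We show that it does, once knowledge is measured by volume. Any notion of imitation assigns to a student the set of teachers that it imitates, and the student is informative when this set is small. Our writer adds a random codeword to the teacher. Our verifier peels the student's set into nested layers and tests whether the marked teacher lies in an unusually deep one. Rearrangement then shows that no set is harder than a Euclidean ball of equal volume.

Our contributions are:

1. *Inheritance under every criterion.* One mark gives a finite-dimensional recovery guarantee against all attacks and all notions of imitation. The verifier uses no prior on the teacher, and the thief may hold private knowledge (Theorem 1).
2. *The exact capacity.* A converse covering all marking schemes matches the guarantee and shows that model averaging is an optimal attack (Theorem 2).
3. *The price of key-only verification.* Without the unmarked teacher, the capacity drops to $\max\{0,\log(\sigma/\varepsilon)\}$ (Theorem 3).
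4. *Efficient verification and partial theft.* A sampled verifier handles Lipschitz losses (Theorem 4 and Corollary 1). For Gaussian weights in any architecture, a mark with energy fraction $\rho^2$ recovers a $\rho^2$ fraction of the stolen information (Theorem 5).

## 2 Problem Setting and Threat Model

Logarithms are natural. Write $\mathbb B$ for the Euclidean unit ball in $\mathbb R^n$, $\mu$ for the uniform law on $\mathbb B$, and $\gamma=N(0,I_n/n)$. A set $A$ has volume $|A|$ and *volume radius* $\operatorname{rad}(A)=(|A|/|\mathbb B|)^{1/n}$. All sets and maps are jointly measurable in their arguments.

**Models and criteria.** The teacher is a vector $T\in\mathbb R^n$ of markable parameters. The owner serves $X$ with $\|X-T\|\le\sigma$. For a linear head on whitened features, this norm is the root-mean-square change in the output. A student $S$ is an element of an arbitrary measurable space.

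A *criterion* assigns to each student a set $A_S\subset\mathbb R^n$, the models that $S$ counts as imitating. It has *radius at most $\varepsilon$* if $\operatorname{rad}(A_S)\le\varepsilon$ for every $S$. The sets need not be convex, connected or of small diameter. Section 6 gives examples.

**Threat model.** The thief receives $X$ itself, which subsumes every query strategy. It also holds private knowledge $V$, such as its own data, other models and its random coins. It outputs any function $S$ of $(X,V)$. It lacks the key and cannot query the verifier.

An *environment* is a joint law of $(T,V)$. Some restriction on it is needed, since a thief who already knows $T$ has nothing to steal. The environment has *uncertainty $\tau$* if

$$T=\Theta+\tau G,\qquad G\sim\gamma\text{ independent of }(\Theta,V).$$

The law of $(\Theta,V)$ is arbitrary and unknown to the owner. For example, $\tau G$ may be the estimation error of a least-squares head, in whitened coordinates, fitted to data with Gaussian noise that the thief has not seen.

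**Capacity.** A *scheme* has a key, a writer that maps $(T,\mathrm{key},b)$ to $X$, and a decoder for each criterion that maps $(T,\mathrm{key},S)$ to $\hat b$. The payload $b$ is uniform on $\{0,1\}^K$. The key, the payload and $(T,V)$ are independent. The writer does not depend on the criterion.

The thief wins the *imitation game* if $X\in A_S$ and $\hat b\ne b$. It wins the *utility game* if $T\in A_S$ and $\hat b\ne b$. A rate $R$ is achievable if there are schemes with $K\log2\ge nR$ for which the winning probability tends to zero as $n\to\infty$. The convergence must be uniform over environments of uncertainty $\tau$, criteria of radius at most $\varepsilon$, and attacks. The *capacity* is the supremum of achievable rates.

## 3 The Construction

**Key and writer.** The key consists of independent codewords $W_b\sim\mu$, one for each payload. The owner serves

$$X=T+\sigma W_b.$$

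We write $W=W_b$ and define the marking operator $\mathsf Mf(t)=\int f(t+\sigma w)\,\mu(dw)$.

**What the thief can learn.** Our main guarantee uses the environment only through the following property.

**Definition 1 (Hidden mark).** The mark is *$(\ell,\eta)$-hidden* if $\Pr[W\in F(X,V)]\le\eta$ for every family of sets with $\mu(F(x,v))\le e^{-\ell}$ for all $x,v$.

In words, the thief is unlikely to narrow the codeword down by $\ell$ nats. In any environment, the data-processing inequality gives this property with $\eta=(I(W;X,V)+\log2)/\ell$. Gaussian uncertainty gives a sharper bound.

**Lemma 1 (Uncertainty hides the mark).** *Let $\ell\ge\ell_0:=\frac n2\log(1+\sigma^2/\tau^2)$ and $\eta=\exp(-(\sqrt\ell-\sqrt{\ell_0})^2)$.*

**(A)** *Let $\Omega$ be a random element, let $w=w(\Omega)\in\mathbb B$, and let $G\sim\gamma$ be independent of $\Omega$. For every set $E$,*

$$\Pr\big[(\Omega,\sqrt{\sigma^2+\tau^2}\,G)\in E\big]\le e^{-\ell}\quad\Longrightarrow\quad\Pr[(\Omega,\sigma w+\tau G)\in E]\le\eta.$$

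**(B)** *In every environment of uncertainty $\tau$, the mark is $(\ell,\eta)$-hidden.*

## 4 Verification

Checking whether a candidate $T+\sigma W_{b'}$ belongs to $A_S$ is not enough. When the mark is weak, $A_S$ can contain every candidate. The verifier instead orders the points of $A_S$ by how hard they are to distinguish from their neighbors.

**Peeling.** Let $\nu$ be a $\sigma$-finite measure and $\mathsf M$ a Markov operator with a symmetric transition density with respect to $\nu$. Except in Theorem 5, $\nu$ is Lebesgue measure and $\mathsf M$ is the marking operator. Fix a level $\alpha\in(0,1)$. For $0<\nu(B)<\infty$, set

$$f_B=\mathsf M\mathbf 1_{\{\mathsf M\mathbf 1_B>\alpha\}},\qquad \beta(B)=\frac1{\nu(B)}\int_Bf_B\,d\nu=\frac1{\nu(B)}\int_{\{\mathsf M\mathbf 1_B>\alpha\}}\mathsf M\mathbf 1_B\,d\nu. \tag{1}$$

The last equality uses symmetry. Thus $f_B(x)$ is the probability that, for a random neighbor $t$ of $x$, membership in $B$ is not significant at level $\alpha$.

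Given $A$ with $\nu(A)<\infty$, define

$$B_0=A,\qquad B_{j+1}=\{x\in B_j:f_{B_j}(x)>2\beta(B_j)\}.$$

Set $B_{j+1}=\varnothing$ if $\nu(B_j)=0$, and $B_\infty=\bigcap_jB_j$. The *depth* of $x\in A$ is the largest $j\le\infty$ with $x\in B_j$.

**Payload test.** The test *accepts* $(t,x)$ if $x\in A$ and $\mathsf M\mathbf 1_{B_j}(t)\le\alpha$, where $j$ is the depth of $x$. The verifier takes $A=A_S$ and *reports* each $b'$ for which $(T,T+\sigma W_{b'})$ is accepted. It decodes when exactly one payload is reported. It does not need to know $\tau$, $\ell$ or $\varepsilon$.

**Lemma 2 (From averages to every point).** *Let $\beta^*(A)$ be the supremum of $\beta(B)$ over $B\subset A$ of positive measure, with $\sup\varnothing=0$.*

**(A)** *For every $t$, if $X'\sim\mathsf M(t,\cdot)$, then $(t,X')$ is accepted with probability at most $\alpha$.*

**(B)** *For every $x\in A$, if $T'\sim\mathsf M(x,\cdot)$, then $(T',x)$ is rejected with probability at most $2\beta^*(A)$.*

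**(C)** *If any test satisfies (A) with bound $\alpha/2$ and (B) with bound $\beta'$, then $\beta^*(A)\le2\beta'$.*

Part (B) holds at every point, which matters because the thief chooses where $X$ lies in $A_S$. Part (C) shows that, on each individual set, peeling is optimal up to constant factors in the two error probabilities.

## 5 From Stolen Knowledge to Inherited Bits

For $r>0$ and $0<\kappa<1$, define

$$\mathcal C(r,\kappa)=\begin{cases}0,&r\le\kappa,\\[2pt] \dfrac12\log\Big(1+\dfrac{(r-\kappa)^2}{1-\kappa^2}\Big),&\kappa\le r\le1/\kappa,\\[6pt] \log r,&r\ge1/\kappa.\end{cases}$$

This function is continuous, and it is nondecreasing in $r$. All proofs are in Appendix B.

**One mark: *every criterion and every attack*.**

**Theorem 1 (Inheritance).** *Let $\ell\ge0$ and define $\kappa\in(0,1)$ by $8\sqrt n\,(1-\kappa^2)^{n/2}=e^{-\ell}$. Run the verifier for any criterion of radius at most $\varepsilon$, at a level*

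$$2\exp\big(-n\,\mathcal C(\sigma/\varepsilon,\kappa)\big)\le\alpha<1.$$

**(A) Soundness.** *If $W_{b'}$ is independent of $(T,S)$, then $b'$ is reported with probability at most $\alpha$.*

**(B) Inheritance.** *If the mark is $(\ell,\eta)$-hidden, then for every attack,*

$$\Pr[X\in A_S\text{ and }b\text{ is not reported}]\le\eta.$$

*In particular, the thief wins the imitation game with probability at most $\eta+2^K\alpha$.*

Soundness needs no assumption on the environment. It also covers students of the unmarked teacher and of copies carrying other payloads.

**Capacity: *averaging is the best attack*.**

**Theorem 2 (Capacity).** *Fix $\sigma,\varepsilon,\tau>0$ and let $\kappa=\sigma/\sqrt{\sigma^2+\tau^2}$.*

**(A) Imitation.** *The capacity of the imitation game is $\mathcal C(\sigma/\varepsilon,\kappa)$.*

**(B) Utility.** *The capacity of the utility game is positive if and only if $\varepsilon<\tau$. For $\kappa\tau<\varepsilon<\tau$ it equals $\log\frac{\varepsilon}{\lambda\tau}$, where $\lambda$ is the larger root of*

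$$(1-\lambda)^2\sigma^2+\lambda^2\tau^2=\varepsilon^2.$$

**(C) Optimal attack.** *At every rate above the values in (A) and (B), there are an environment and a weight $\lambda'\in(0,1)$ for which $S=(1-\lambda')X+\lambda'V$ wins with probability tending to one against every scheme. The criterion is the Euclidean ball $A_S=S+\varepsilon\mathbb B$.*

For fixed $\varepsilon<\tau$ and $\sigma\to0$, both capacities equal

$$(1+o(1))\,\frac{\sigma^2}2\Big(\frac1\varepsilon-\frac1\tau\Big)^2. \tag{2}$$

The payload thus depends on how much the student's precision exceeds the precision that the thief already had. By (C), protecting against all criteria costs no rate compared with protecting against squared error alone.

A worst-case certificate for all students within distance $\varepsilon$ of $X$ is empty once $\varepsilon\ge\sigma$, because the unmarked teacher is such a student. Theorem 2 has no such barrier, because the thief cannot find that student.

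**Key-only verification: *the teacher must be kept*.** A scheme is *key-only* if its decoder does not receive $T$. For squared error and a known Gaussian source, this restriction costs nothing (Cohen and Lapidoth, 2002). Over all criteria it eliminates every weak mark.

**Theorem 3 (Key-only capacity).** *For every $\tau$, the key-only capacity of the imitation game is $\max\{0,\log(\sigma/\varepsilon)\}$.*

*More precisely, fix any law of $T$ and an integer $q\ge1$, and put $\chi=(\sigma/\varepsilon+1/q)^n$. There are a criterion of radius at most $\varepsilon$ and an attack that always has $X\in A_S$, such that for every writer:*

- *the law of $(S,\mathrm{key},b)$ is within total variation $\sqrt\chi/2$ of a law in which $S$ is independent of $(\mathrm{key},b)$;*
- *every key-only decoder succeeds with probability at most $\sqrt{(1+\chi)2^{-K}}$.*

When $\sigma<\varepsilon$ and $q$ is large, $\chi$ is exponentially small, so even detection fails.

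**Sampled verification: *Lipschitz losses*.** Peeling may be expensive. Suppose instead that the verifier can evaluate a 1-Lipschitz loss $u_S:\mathbb R^n\to\mathbb R$, such as the imitation error after the best alignment. For an integer $N\ge1$, define

$$h_S=\frac1N\sum_{j=0}^{N-1}\mathsf M^{2j}u_S,\qquad \Delta_S=\mathsf M^{2N}u_S-u_S,\qquad Z_S(t,x)=\frac{\sqrt n}\sigma\big(\mathsf Mh_S(t)-h_S(x)\big).$$

The gap $\Delta_S(X)$ measures how much worse the student fits a randomly perturbed copy of $X$.

**Theorem 4 (Sampled verifier).**

**(A)** *If $W_{b'}$ is independent of $(T,S)$, then $\Pr[Z_S(T,T+\sigma W_{b'})\ge z]\le e^{-z^2/2}$ for all $z\ge0$.*

**(B)** *If the mark is $(\ell,\eta)$-hidden, then for every attack, with probability at least $1-\eta$,*

$$Z_S(T,X)\ge\frac{\sqrt n\,\Delta_S(X)}{N\sigma}-\sqrt{2\ell}.$$

**(C)** *If $\|x-t\|\le\sigma$, then $O(n\log(2/\delta))$ evaluations of $u_S$ give $Z_S(t,x)$ to within $1$, with probability at least $1-\delta$.*

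**Corollary 1 (Near-capacity in polynomial time).** *Fix $0<\varepsilon<\tau$ and $\delta\in(0,1)$. There are $\sigma_0,\zeta,\xi>0$ such that the following holds for every fixed $\sigma\le\sigma_0$ and all large $n$. Let $u_S=\operatorname{dist}(\cdot,\mathcal O_S)$, where each set $\mathcal O_S$ contains a $\xi$-net of at most $e^{\zeta n}$ points. There is a scheme of distortion $\sigma$ that carries at least*

$$(1-\delta)\,\frac{n\sigma^2}2\Big(\frac1\varepsilon-\frac1\tau\Big)^2\ \text{nats}$$

*and uses $\mathrm{poly}(n)$ operations and evaluations of $u_S$. In every environment of uncertainty $\tau$, every attack has $\Pr[u_S(X)\le\varepsilon,\ \hat b\ne b]=O(1/n)$.*

The allowed entropy $\zeta$ does not depend on $\sigma$. The unknown alignment may therefore contain far more information than the payload.

**Gaussian weights: *partial theft*.** With a public Gaussian prior, the guarantee becomes dimension-free and applies to students that learn only a small part of the teacher. Let $T\sim\gamma$ be independent of $V$, take independent codewords $W_b\sim\gamma$, fix $\rho\in(0,1)$, and serve

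$$X=\sqrt{1-\rho^2}\,T+\rho W_b.$$

Then $X$ has the same law as $T$. Run the test of Section 4 on these candidates, with $\nu=\gamma$ and $\mathsf M$ the corresponding Ornstein–Uhlenbeck operator.

**Theorem 5 (A fixed share of the stolen information).** *Suppose $\gamma(A_S)\le e^{-I}$ for every $S$, and $0<\log(1/\alpha)\le\rho^2I$. Soundness holds at level $\alpha$, and for every attack,*

$$\Pr[X\in A_S\text{ and }b\text{ is not reported}]\le2\exp\Big(-\frac{(\rho\sqrt I-\sqrt{\log(1/\alpha)})^2}{1-\rho^2}\Big).$$

Hence $(1-o(1))\rho^2I$ nats are recovered as $\rho^2I\to\infty$. The map from weights to behavior is arbitrary, so this covers weight marks in deep networks under black-box criteria.

## 6 Consequences for Specific Surfaces

Let a fixed backbone produce features $\phi\in\mathbb R^k$ with $\mathbb E\phi\phi^\top=I_k$, and mark a head $x\in\mathbb R^{d\times k}$, so $n=dk$. The map $x\mapsto x\phi$ is an isometry into $L^2$. One written mark covers all the following cases.

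**Logits or features.** The criterion $\|S-x\phi\|_{L^2}\le\varepsilon_0$ gives a set contained in a ball of radius $\varepsilon_0$. For scale, take $n=50{,}000$, $\varepsilon_0=7\sigma$ and an assumed $\tau=14\sigma$. Lemma 1 with $\eta=0.01$ and Theorem 1 permit $\alpha=2^{-114}$. Thus 100 bits are recovered with failure probability below $0.011$.

**Unknown readouts.** Let the criterion be $\inf_{g\in\mathcal G}\|g\circ S-x\phi\|_{L^2}\le\varepsilon_0$, for any family $\mathcal G$ of possibly nonlinear maps. If $\{g\circ S\}$ has a $\xi$-net of size $e^{\zeta n}$, adding the volumes of the covering balls gives radius at most $(\varepsilon_0+\xi)e^\zeta$. An unknown readout therefore costs only a factor in the effective error.

**Rotations.** For $\mathcal G=O(d)$ and $\|S\|_{L^2}\le1$, the standard volume bound on nets gives $e^\zeta=(1+2/\xi)^{d/k}$. When $d/k$ is below a constant, Corollary 1 also applies, with $\mathcal O_S=\{R\,\mathbb E[S\phi^\top]:R\in O(d)\}$. Each evaluation of $u_S$ is one singular value decomposition. Alignment creates no excess false positives here, because the calibration aligns the student to randomly re-marked teachers in the same way.

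**Hard labels.** Let $d=1$ and let $\phi\ne0$ have a rotation-invariant law. Let $A_S$ contain the nonzero $x\in\mathbb B$ whose labels $\operatorname{sign}(x\phi)$ differ from those of $S$ with probability at most $\epsilon$, for a fixed $\epsilon\in(0,1/4)$. Any two members of $A_S$ form an angle of at most $2\pi\epsilon$. So $A_S$ lies in a cylinder of height $1$ and radius $\sin2\pi\epsilon$, and $\operatorname{rad}(A_S)\le(1+o(1))\sin2\pi\epsilon$.

## 7 Conclusion

A student that locates its teacher more precisely than the thief could alone inherits a payload, whatever form the imitation takes. The capacity depends on the notion of imitation only through a volume, one additive mark attains it, and model averaging limits it. The owner does not need a separate mark for each surface, but must keep the unmarked teacher.

## References

- L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing*, 2010.
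- L. Charette et al. Cosine model watermarking against ensemble distillation. *AAAI*, 2022.
- B. Chen and G. Wornell. Quantization index modulation. *IEEE Trans. Inf. Theory*, 2001.
- M. Christ, S. Gunn, T. Malkin and M. Raykova. Provably robust watermarks for open-source language models. arXiv:2410.18861, 2024.
- A. Cohen and A. Lapidoth. The Gaussian watermarking game. *IEEE Trans. Inf. Theory*, 2002.
- I. Cox, J. Kilian, T. Leighton and T. Shamoon. Secure spread spectrum watermarking for multimedia. *IEEE Trans. Image Process.*, 1997.
- B. Ghazi, P. Manurangsi and T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912; *ICLR*, 2027.
- R. Karim, T. Feigl, C. Mutschler and F. Ott. Steal the knowledge, inherit the mark: TwinMark for distillation watermarking via second moments and class multiplexing. arXiv:2609.19011, 2026.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
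- E. Lieb and M. Loss. *Analysis*, 2nd edition. AMS, 2001.
- Y. Liu and C. T. Li. One-shot information hiding and compound wiretap channels. arXiv:2609.22439, 2026.
- P. Moulin and J. O'Sullivan. Information-theoretic analysis of information hiding. *IEEE Trans. Inf. Theory*, 2003.
- P. Moulin and Y. Wang. Capacity and random-coding exponents for channel coding with side information. *IEEE Trans. Inf. Theory*, 2007.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- G. Posobin and A. Shen. Random noise increases Kolmogorov complexity and Hausdorff dimension. *STACS*, 2019.
- C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Sixth Berkeley Symposium*, 1972.
- S. Szarek and D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Comm. Math. Phys.*, 1996.
- L. Wang and M. Madiman. Beyond the entropy power inequality, via rearrangements. *IEEE Trans. Inf. Theory*, 2014.
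- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
- H. Zhang et al. Watermarks in the sand: Impossibility of strong watermarking for generative models. *ICML*, 2024.

## Appendix A. Related Work

### A.1 Guarantees for Model Watermarks

CosWM (Charette et al., 2022) and TwinMark (Karim et al., 2026) relate a chosen statistic to a chosen output discrepancy. Christ et al. (2024) prove that a Gaussian weight perturbation cannot be removed at small Euclidean cost when the thief's posterior is Gaussian. Their detector also keeps the original weights, and theirs is the closest precedent for our uncertainty assumption. We treat arbitrary criteria and determine the payload.

Zhang et al. (2024) remove watermarks using quality and perturbation oracles. In our model, what such oracles reveal about the teacher belongs to $V$. Ghazi et al. (2027) study the prevention of distillation and note that no guarantee can hold for every teacher against a thief that hardcodes one.

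### A.2 Information Hiding

Additive random marks verified against the original go back to Cox et al. (1997). Cohen and Lapidoth (2002) solve the squared-error game for a Gaussian source. Moulin and O'Sullivan (2003) treat additive distortion measures, and Moulin and Wang (2007) allow adversarial side information over finite alphabets. Liu and Li (2026) give one-shot bounds for general attack classes, with a factor equal to a covering number of the class. To our knowledge, no earlier result gives one writer that attains capacity for all criteria of a given volume, or the separation in Theorem 3.

### A.3 Tools

Rearrangement was used to prove entropy power inequalities by Szarek and Voiculescu (1996) and Wang and Madiman (2014). Our layers adapt the peeling of sparse graphs (Barenboim and Elkin, 2010). Posobin and Shen (2019) pass from noise bounds on sets to bounds on individual binary strings in a related way. Theorem 3 uses soft covering (Wyner, 1975) and quantization-based marking (Chen and Wornell, 2001). The function $h_S$ solves a Poisson equation, as in Stein's method (Stein, 1972).

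## Appendix B. Proofs

We use three published inequalities.

**Riesz rearrangement** (Lieb and Loss, 2001, Theorem 3.7). For sets $D,E,B$ of finite volume, the integral $\iint\mathbf 1_D(t)\mathbf 1_E(x-t)\mathbf 1_B(x)\,dx\,dt$ does not decrease when each set is replaced by the centered ball of equal volume. Writing $D^*$ for that ball,

$$\int_D\mathsf M\mathbf 1_B\le\int_{D^*}\mathsf M\mathbf 1_{B^*}. \tag{3}$$

**Concentration** (Ledoux, 2001, Chapter 5). A 1-Lipschitz function $f$ of a uniform point on the unit sphere $S^{n+1}\subset\mathbb R^{n+2}$ satisfies

$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/(2n)}\qquad(\lambda\in\mathbb R). \tag{4}$$

Projecting onto $n$ coordinates gives $\mu$, so (4) also holds under $\mu$. By successive conditioning, a 1-Lipschitz function of $\sigma\sum_{i\le m}U_i$, with independent $U_i\sim\mu$, is sub-Gaussian with variance proxy $m\sigma^2/n$.

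**Hypercontractivity** (Nelson, 1973). The Ornstein–Uhlenbeck operator with correlation $a$ is a contraction from $L^p(\gamma)$ to $L^q(\gamma)$ when $q>1$ and $p=1+a^2(q-1)$.

### B.1 Hiding the Mark

*Proof of Lemma 1.* Let $P$ be the law of $(\Omega,\sigma w+\tau G)$ and $Q$ the law of $(\Omega,\sqrt{\sigma^2+\tau^2}\,G)$. Put $\kappa^2=\sigma^2/(\sigma^2+\tau^2)$ and $g=\sqrt n\,G$. Under $P$, the log-likelihood ratio is

$$\imath=\ell_0+\frac{\kappa^2}2\big(n\|w\|^2-\|g\|^2\big)+\kappa\sqrt{n(1-\kappa^2)}\,\langle g,w\rangle.$$

For $a\ge0$ we have $\mathbb Ee^{-a\|g\|^2/2+\langle v,g\rangle}=(1+a)^{-n/2}e^{\|v\|^2/(2+2a)}$ and $a-\log(1+a)\le a^2/2$. Take $a=\lambda\kappa^2$ with $\lambda\ge0$. Since $\|w\|\le1$,

$$\log\mathbb E_Pe^{\lambda(\imath-\ell_0)}\le\frac{n\lambda^2\kappa^4}4+\frac{n\lambda^2\kappa^2(1-\kappa^2)}2\le\frac{n\lambda^2\kappa^2}2\le\lambda^2\ell_0.$$

Hölder's inequality gives

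$$P(E)\le\big(\mathbb E_Pe^{\lambda\imath}\big)^{1/(1+\lambda)}Q(E)^{\lambda/(1+\lambda)}\le\exp\Big(\lambda\ell_0-\frac{\lambda\ell}{1+\lambda}\Big).$$

Choosing $1+\lambda=\sqrt{\ell/\ell_0}$ proves (A).

For (B), take $\Omega=(\Theta,V,W)$, $w=W$ and $E=\{(\Omega,y):W\in F(\Theta+y,V)\}$. Under $Q$, the codeword is independent of $(\Theta,V,y)$, so $Q(E)\le e^{-\ell}$. Apply (A). ∎

### B.2 Peeling

*Proof of Lemma 2.* Markov's inequality gives $\nu(B_{j+1})\le\nu(B_j)/2$. This includes the case $\beta(B_j)=0$, where $f_{B_j}$ vanishes almost everywhere on $B_j$. Hence $B_\infty$ is null and $\mathsf M\mathbf 1_{B_\infty}=0$.

(A) Fix $t$ and let $j\le\infty$ be the smallest index with $\mathsf M\mathbf 1_{B_j}(t)\le\alpha$. The layers are nested, so the accepted points are exactly those of $B_j$. Their probability is at most $\alpha$.

(B) Let $x$ have depth $j$. If $B_j$ is null, the test always accepts. Otherwise $j<\infty$ and $x\notin B_{j+1}$, so the rejection probability is $f_{B_j}(x)\le2\beta(B_j)$.

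(C) Fix $B\subset A$. If $\mathsf M\mathbf 1_B(t)>\alpha$, the competing test rejects at least half of the $\mathsf M(t,\cdot)$-mass of $B$. Integrating over such $t$ and using symmetry gives $\int_{\{\mathsf M\mathbf 1_B>\alpha\}}\mathsf M\mathbf 1_B\,d\nu\le2\beta'\nu(B)$. Now use (1). ∎

### B.3 Inheritance under Every Criterion

**Lemma 3 (Three balls).** *Let $0<\kappa<1$, $\kappa\sigma\le\varrho\le\sigma/\kappa$ and $z^2=\varrho^2+\sigma^2-2\kappa\varrho\sigma$, with $z>0$.*

*(i) If $\|t\|\ge z$, then $\mathsf M\mathbf 1_{\varrho\mathbb B}(t)\le\exp(-n\,\mathcal C(\sigma/\varrho,\kappa))$.*

*(ii) For independent $U,W\sim\mu$, $\ \Pr[\|\varrho U-\sigma W\|\le z]\le2\sqrt n\,(1-\kappa^2)^{n/2}$.*

*Proof.* (i) Put $\theta=\varrho(\varrho-\kappa\sigma)/z^2$. Then $1-\theta=\sigma(\sigma-\kappa\varrho)/z^2$, so $\theta\in[0,1]$. If $\|x\|\le\varrho$ and $\|x-t\|\le\sigma$, then

$$\begin{aligned}\|x-\theta t\|^2&=(1-\theta)\|x\|^2+\theta\|x-t\|^2-\theta(1-\theta)\|t\|^2\\&\le(1-\theta)\varrho^2+\theta\sigma^2-\theta(1-\theta)z^2=\frac{\varrho^2\sigma^2(1-\kappa^2)}{z^2}.\end{aligned}$$

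So $\varrho\mathbb B\cap(t+\sigma\mathbb B)$ occupies at most a fraction $(\varrho^2(1-\kappa^2)/z^2)^{n/2}$ of $t+\sigma\mathbb B$. This is the stated bound.

(ii) Consider the identity

$$\|u\|^2+\|w\|^2-2\kappa\langle u,w\rangle=\Big(1-\frac{\kappa\varrho}\sigma\Big)\|u\|^2+\Big(1-\frac{\kappa\sigma}\varrho\Big)\|w\|^2+\frac\kappa{\varrho\sigma}\|\varrho u-\sigma w\|^2.$$

The coefficients on the right are nonnegative. For $u,w\in\mathbb B$ with $\|\varrho u-\sigma w\|\le z$, the right side is at most $2(1-\kappa^2)$. The quadratic form on the left has determinant $(1-\kappa^2)^n$ on $\mathbb R^{2n}$. The event therefore lies in an ellipsoid of volume $(\pi^n/n!)\,2^n(1-\kappa^2)^{n/2}$. Divide by $|\mathbb B|^2=\pi^n/\Gamma(n/2+1)^2$. The duplication formula and log-convexity of $\Gamma$ give

$$\frac{2^n\,\Gamma(n/2+1)^2}{n!}=\frac{\sqrt\pi\,\Gamma(n/2+1)}{\Gamma((n+1)/2)}\le\sqrt{\frac{\pi(n+1)}2}\le2\sqrt n.\qquad∎$$

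*Proof of Theorem 1.* Part (A) is Lemma 2(A), conditional on $(T,S)$.

For (B), we first bound $\beta(B)$ for any set with $\varrho=\operatorname{rad}(B)\in(0,\varepsilon]$. Put $a=\exp(-n\,\mathcal C(\sigma/\varrho,\kappa))$. Monotonicity gives $a\le\alpha/2<1$, and so $\varrho<\sigma/\kappa$. If $\varrho<\kappa\sigma$, then $\mathsf M\mathbf 1_B\le(\varrho/\sigma)^n=a$ and $\beta(B)=0$.

Otherwise let $g=\mathsf M\mathbf 1_B$, $g^*=\mathsf M\mathbf 1_{\varrho\mathbb B}$ and $D=\{g>\alpha\}$. The set $D$ has finite volume because $\int g=|B|$. On $D$ we have $g\le2(g-a)$. By (3) and Lemma 3(i),

$$\int_Dg\le2\int_D(g-a)\le2\int_{D^*}(g^*-a)\le2\int_{\|t\|\le z}g^*=2|B|\Pr[\|\varrho U-\sigma W\|\le z].$$

Lemma 3(ii) now gives $\beta(B)\le4\sqrt n(1-\kappa^2)^{n/2}=e^{-\ell}/2$. Thus $2\beta^*(A_S)\le e^{-\ell}$ for every $S$.

Fix an attack, and let $S=S(x,v)$ be its output. If $x\in A_S$, let $F(x,v)$ be the set of $w$ for which the test for $A_S$ rejects $(x-\sigma w,x)$. Otherwise let $F(x,v)=\varnothing$. Lemma 2(B) gives $\mu(F(x,v))\le e^{-\ell}$ for all $x,v$. Since $T=X-\sigma W$, the event in (B) is exactly $\{W\in F(X,V)\}$. Hiding bounds its probability by $\eta$.

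Finally, each wrong codeword is independent of $(T,S)$, so a union bound gives the last claim. ∎

### B.4 Capacity

*Proof of Theorem 2.* **Achievability for imitation.** Apply Lemma 1 with $\sqrt\ell=\sqrt{\ell_0}+\sqrt{\log n}$, so $\eta=1/n$. Since $\ell/n\to-\frac12\log(1-\kappa^2)$, the parameter $\kappa_n$ of Theorem 1 tends to $\kappa$. By continuity of $\mathcal C$, every rate below $\mathcal C(\sigma/\varepsilon,\kappa)$ is achievable.

**Achievability for utility.** Let $\kappa\tau<\varepsilon<\tau$. Then $\lambda\in(\kappa^2,1)$. The radius $\varrho=\lambda\sigma/\kappa$ satisfies

$$\kappa\sigma<\varrho<\sigma/\kappa,\qquad \varepsilon^2=\varrho^2+\sigma^2-2\kappa\varrho\sigma.$$

For large $n$, the same relations hold with $\kappa_n$ and some $\varrho_n\to\varrho$. Define a new criterion

$$A'_S=\{x:\mathsf M\mathbf 1_{A_S}(x)>e^{-\ell}\}.$$

If $x\notin A'_S$, the set $\{w:x-\sigma w\in A_S\}$ has $\mu$-measure at most $e^{-\ell}$. Hiding therefore gives $\Pr[T\in A_S,\ X\notin A'_S]\le\eta$.

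We claim that $\operatorname{rad}(A'_S)\le\varrho_n$. Otherwise choose $D\subset A'_S$ of volume radius exactly $\varrho_n$. By (3) and Lemma 3(ii),

$$e^{-\ell}|D|\le\int_D\mathsf M\mathbf 1_{A_S}\le|D|\Pr[\|\varrho_nU-\sigma W\|\le\varepsilon]\le e^{-\ell}|D|/4,$$

a contradiction. Applying Theorem 1 to $A'_S$ achieves every rate below

$$\mathcal C(\kappa/\lambda,\kappa)=\frac12\log\Big(1+\frac{(1-\lambda)^2\sigma^2}{\lambda^2\tau^2}\Big)=\log\frac\varepsilon{\lambda\tau}>0.$$

Positivity for $\varepsilon\le\kappa\tau$ follows because decreasing $\varepsilon$ only removes criteria.

**Converse.** Fix $\tau'\ge\tau$ and $\lambda'\in(0,1)$. Let $V\sim N(0,nI_n)$ and $T=V+\tau'G$, with $G\sim\gamma$ independent. This environment has uncertainty $\tau$. With $a=n^2/(n^2+\tau'^2)$, Gaussian conditioning gives

$$V=aT+\sqrt a\,\tau'G',\qquad G'\sim\gamma\text{ independent of }T.$$

Also $\mathbb E\|(1-a)T\|^2\to0$.

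Take any scheme and write $X=T+\sigma w$. The vector $w\in\mathbb B$ is a function of $\Omega=(T,\mathrm{key},b)$, which is independent of $G'$. The averaging attack outputs

$$S=(1-\lambda'+\lambda'a)T+(1-\lambda')\sigma w+\lambda'\sqrt a\,\tau'G'.$$

Since $\|G'\|\to1$ and $\langle w,G'\rangle\to0$ in probability,

$$\|S-X\|^2\le\lambda'^2(\sigma^2+\tau'^2)+o_P(1),\qquad \|S-T\|^2\le(1-\lambda')^2\sigma^2+\lambda'^2\tau'^2+o_P(1). \tag{5}$$

If the last two terms of $S$ are replaced by Gaussian noise independent of $\Omega$, the decoder's input is independent of $b$, and it succeeds with probability $2^{-K}$. Apply Lemma 1(A) with $(1-\lambda')\sigma$ and $\lambda'\sqrt a\,\tau'$ in place of $\sigma$ and $\tau$. The true success probability tends to zero at every rate

$$R>\frac12\log\Big(1+\frac{(1-\lambda')^2\sigma^2}{\lambda'^2\tau'^2}\Big). \tag{6}$$

It remains to choose the parameters so that the relevant bound in (5) is strictly below $\varepsilon^2$, while the threshold (6) approaches the claimed capacity. For imitation, put $r=\sigma/\varepsilon$.

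- If $r\le\kappa$, take $\tau'=\tau$ and $\lambda'\uparrow1$. The threshold tends to zero.
- If $\kappa<r\le1/\kappa$, take $\tau'=\tau$ and $\lambda'\uparrow\kappa/r$. The threshold tends to $\mathcal C(r,\kappa)$.
- If $r>1/\kappa$, choose $\tau'>\tau$ with $\sigma/\sqrt{\sigma^2+\tau'^2}=1/r$. The previous case gives $\mathcal C(r,1/r)=\log r$.

For utility, take $\tau'=\tau$. Let $\lambda'\uparrow\lambda$ if $\kappa\tau<\varepsilon<\tau$, and $\lambda'\uparrow1$ if $\varepsilon\ge\tau$. In every case the criterion is met and decoding fails with probability tending to one. ∎

### B.5 Key-Only Verification

*Proof of Theorem 3.* **Attack.** Put $\varepsilon_0=\varepsilon/q$ and $L=q^n$. A student is a list $S=(Y_1,\ldots,Y_L)$ of models, and $A_S=\bigcup_i(Y_i+\varepsilon_0\mathbb B)$. This criterion has radius at most $\varepsilon$.

Let $\psi$ be the density of $T+(\sigma+\varepsilon_0)U$, with $U\sim\mu$ independent. The thief places $Y=X+\varepsilon_0U$ at a uniformly random position and fills the other positions with independent draws from $\psi$. Then $X\in A_S$ always.

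Condition on the key and payload, which leaves the law of $T$ unchanged. Because $\|X-T\|\le\sigma$, the density $\varphi$ of $Y$ satisfies

$$\varphi(y)=\frac{\Pr[\|X-y\|\le\varepsilon_0]}{|\varepsilon_0\mathbb B|}\le\frac{\Pr[\|T-y\|\le\sigma+\varepsilon_0]}{|\varepsilon_0\mathbb B|}=\Big(1+\frac\sigma{\varepsilon_0}\Big)^n\psi(y).$$

Relative to $Q=\psi^{\otimes L}$, the list has likelihood ratio $L^{-1}\sum_i(\varphi/\psi)(Y_i)$. Under $Q$ this ratio has mean one and variance at most $(1+\sigma/\varepsilon_0)^n/L=\chi$. The law $Q$ depends on neither the key nor the payload, so Cauchy–Schwarz gives the total variation bound.

For a fixed key, let $E_b$ be the disjoint decoding regions. By Cauchy–Schwarz and concavity, the success probability is at most

$$2^{-K}\sum_b\sqrt{(1+\chi)Q(E_b)}\le\sqrt{(1+\chi)2^{-K}}.$$

For any rate above $\max\{0,\log(\sigma/\varepsilon)\}$, this tends to zero once $q$ is a large enough constant.

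**Scheme.** Let the key consist of independent Poisson processes $\Pi_b$ on $\mathbb R^n$ with intensity $n/|\sigma\mathbb B|$. Serve a point of $\Pi_b$ within distance $\sigma$ of $T$. Such a point is missing with probability $e^{-n}$, in which case serve $T$. Report every $b'$ for which $\Pi_{b'}$ meets $A_S$.

If $X\in\Pi_b\cap A_S$, the true payload is reported. Each other process is independent of $S$ and meets $A_S$ with probability at most $n(\varepsilon/\sigma)^n$. A union bound achieves every rate below $\log(\sigma/\varepsilon)$. ∎

### B.6 The Sampled Verifier

*Proof of Theorem 4.* Both $h_S$ and $\mathsf Mh_S$ are 1-Lipschitz.

(A) For fixed $(t,S)$, the map $w\mapsto Z_S(t,t+\sigma w)$ is $\sqrt n$-Lipschitz and has mean zero under $\mu$. Apply (4).

(B) For fixed $(x,S)$, the map $w\mapsto Z_S(x-\sigma w,x)$ is $\sqrt n$-Lipschitz. The sum defining $h_S$ telescopes, so the mean of this map is

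$$\frac{\sqrt n}\sigma(\mathsf M^2h_S-h_S)(x)=\frac{\sqrt n\,\Delta_S(x)}{N\sigma}.$$

By (4), it falls more than $\sqrt{2\ell}$ below its mean on a set of measure at most $e^{-\ell}$. Take that set as $F(x,v)$ in Definition 1.

(C) Draw $j$ uniformly from $\{0,\ldots,N-1\}$ and let $\Xi=\sigma\sum_{i=1}^{2j}U_i$, with independent $U_0,U_1,\ldots\sim\mu$. Then

$$\frac{\sqrt n}\sigma\big(u_S(t+\sigma U_0+\Xi)-u_S(x+\Xi)\big)$$

has mean $Z_S(t,x)$ and absolute value at most $2\sqrt n$. By Hoeffding's inequality, $\lceil8n\log(2/\delta)\rceil$ samples suffice. ∎

*Proof of Corollary 1.* Put $c=1/\varepsilon-1/\tau$ and $\theta=\delta/11$. Since $2(\sqrt{\varepsilon^2+s^2}-\varepsilon)/s^2\to1/\varepsilon$ as $s\to0$, we can choose $s>0$, and then $\sigma_0,\zeta,\xi>0$, so that with $\varepsilon_1=\varepsilon+2\sigma_0$,

$$\frac2{s^2}\Big(\sqrt{\varepsilon_1^2+s^2}-\varepsilon_1-s\sqrt{2\zeta}-\xi\Big)>\frac1\varepsilon-\theta c. \tag{7}$$

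**Writer.** Set

$$a=\frac{2\sqrt{\log n}}\theta,\qquad\sigma_1=\frac a{c\sqrt n},\qquad J=\Big\lfloor\frac{(1-\theta)^2\sigma^2}{\sigma_1^2}\Big\rfloor.$$

For large $n$ we have $J\le n$ and $\sigma_1\le\sigma$. Let $L$ be the largest power of two with $\log L\le(1-4\theta)^2a^2/2$, so $L\le n^{2/\theta^2}$. Use $J$ independent codebooks, each with $L$ independent words from $\mu$, and serve

$$X=T+\sigma_1\sum_{j=1}^JW_{j,b_j}.$$

The payload is $J\log L\ge(1-\delta)nc^2\sigma^2/2$ nats for large $n$.

The perturbation has expected norm at most $(1-\theta)\sigma$. By concentration, its norm exceeds $\sigma$ with exponentially small probability, in which case we serve $T$ instead. This changes all probabilities by an exponentially small amount, so we analyze the writer without this fallback.

**The gap.** Use Theorem 4 with amplitude $\sigma_1$ and $N=\lceil s^2/(2\sigma_1^2)\rceil$. Let $\Xi=\sigma_1\sum_{i\le2N}U_i$ and $s_n^2=2N\sigma_1^2\to s^2$.

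Suppose $u_S(y)=d_0\le\varepsilon_1$. For each point $o$ of the net,

$$\mathbb E\|y+\Xi-o\|^2\ge d_0^2+s_n^2\,\frac n{n+2}.$$

The norm is sub-Gaussian with variance proxy $s_n^2/n$, so its mean is at least $\sqrt{d_0^2+s_n^2(1-3/n)}$. Taking the minimum over at most $e^{\zeta n}$ points lowers this bound by at most $s_n\sqrt{2\zeta}$. Passing from the net to $\mathcal O_S$ costs at most $\xi$. Therefore

$$\Delta_S(y)\ge\sqrt{d_0^2+s_n^2(1-3/n)}-d_0-s_n\sqrt{2\zeta}-\xi.$$

The right side decreases in $d_0$. By (7), for large $n$,

$$\frac{\sqrt n\,\Delta_S(y)}{N\sigma_1}=\sqrt n\,\sigma_1\frac{2\Delta_S(y)}{s_n^2}\ge\sqrt n\,\sigma_1\Big(\frac1\varepsilon-\theta c\Big). \tag{8}$$

**Decoding.** Fix $j$ and add the other $J-1$ used codewords to the thief's private knowledge. The environment still has uncertainty $\tau$, and $S$ is now an attack on $Y_j=T+\sigma_1W_{j,b_j}$. By Lemma 1, this mark is $(\ell,n^{-2})$-hidden with $\sqrt{2\ell}\le\sqrt n\,\sigma_1/\tau+\theta a$.

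If $u_S(X)\le\varepsilon$ and $\|X-T\|\le\sigma$, then $u_S(Y_j)\le\varepsilon_1$. In that case Theorem 4(B) and (8) give $Z_S(T,Y_j)\ge(1-2\theta)a$, outside an event of probability $n^{-2}$.

By Theorem 4(A), each wrong word of codebook $j$ scores at least $(1-3\theta)a$ with probability at most

$$e^{-(1-3\theta)^2a^2/2}\le e^{-(1-4\theta)^2a^2/2}\,e^{-\theta^2a^2/2}\le\frac1{Ln^2}.$$

Estimate all $JL$ scores to within $1$ by Theorem 4(C), with total failure probability $1/n$, and select the highest in each codebook. The separation $\theta a$ exceeds $2$ for large $n$. A union bound over $j$ gives error $O(1/n)$, and $J$, $L$ and $N$ are polynomial in $n$. ∎

### B.7 Gaussian Weights

*Proof of Theorem 5.* Soundness is Lemma 2(A). For inheritance, let $\gamma(B)\le e^{-I}$, $a^2=1-\rho^2$ and $\lambda>0$. By (1) and hypercontractivity with $q=1+\lambda$,

$$\beta(B)\le\frac{\alpha^{-\lambda}}{\gamma(B)}\int(\mathsf M\mathbf 1_B)^{1+\lambda}\,d\gamma\le\alpha^{-\lambda}\gamma(B)^{\frac{1+\lambda}{1+a^2\lambda}-1}\le\exp\Big(\lambda\log\frac1\alpha-\frac{\lambda\rho^2I}{1+a^2\lambda}\Big).$$

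If $\log(1/\alpha)=\rho^2I$, the theorem is trivial. Otherwise choose $1+a^2\lambda=\rho\sqrt{I/\log(1/\alpha)}$. The exponent becomes $-(\rho\sqrt I-\sqrt{\log(1/\alpha)})^2/a^2$.

Conditional on $(X,V)$, the student is fixed and $T\sim\mathsf M(X,\cdot)$. Lemma 2(B) completes the proof. ∎

## Appendix C. Limitations

**What the guarantees cover.** The peeling verifier and its codebook are not efficient in general. Polynomial time is proved under the hypotheses of Corollary 1, given a routine for the loss. The criterion may depend on the student and on audit data independent of the teacher and key, but it must not be fitted to $T$ or $X$. Keys are modeled as truly random.

**What the threat model covers.** Soundness holds in every environment. Inheritance needs the mark to be hidden, and Theorem 2 shows that some such condition is unavoidable. The exact capacities assume isotropic uncertainty in the owner's coordinates. We do not treat verifier queries or collusion among holders of different payloads. The attack in Theorem 3 uses an exponentially long list, so it does not rule out key-only marks for one fixed family, such as rotations.

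**What remains empirical.** We report no experiments. The values of $\tau$ and $\varepsilon$ for deployed networks, and the task cost of a parameter perturbation of size $\sigma$, must be estimated for each application.
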